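# Static Synchronization of Positive Multi-Agent Systems: The Spectral Boundary Between Linear Programming and NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies static protocols that synchronize identical linear agents with a Metzler state matrix. The Linear Regulator protocol is known to work on undirected graphs whose nonzero Laplacian eigenvalues lie in an interval. For nonnegative coupling we replace the interval by a disk whose diameter is twice as long, which admits directed graphs, and we show that neither region can be enlarged. We then classify all fixed, rationally weighted digraphs with a spanning tree. Let $\Delta$ be the largest in-degree. If the largest distance from $\Delta$ to a nonzero Laplacian eigenvalue is attained in $(0,\Delta]$, one linear program decides whether a positivity-preserving synchronizing gain exists. On every other such graph the question is strongly NP-hard, already for single-input agents whose order is part of the input.

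## I. Introduction

### A. Motivation

When the states of networked agents represent quantities such as masses or concentrations, a synchronizing protocol should also keep them nonnegative. A single positive system can be positively stabilized by linear programming [9]. It is natural to ask how much of this tractability survives in a network.

Gurpegui, Jeeninga, Tegling and Rantzer [1] obtain a protocol from the Linear Regulator (LR) problem. For agents $(A,B)$ with gain bound $E$, their main theorem gives synchronization on undirected graphs with nonzero Laplacian eigenvalues in $[\beta,\gamma]$. It assumes stabilizability under the bound and that $A-\gamma|B|E$ is Metzler. They leave open directed graphs and a priori conditions for positive synchronization.

The closest earlier work on positivity is by Valcher and Zorzan [2], [3]. For single-input agents on undirected graphs they give necessary conditions and sufficient conditions, and exact conditions in special cases. Liu, Lam and coauthors [4], [5] treat directed graphs through matrix inequalities and iterative algorithms. These works do not give a polynomial-time test for the general problem. For general plants, bounded state feedback [6] and static output feedback [7], [8] are NP-hard. Those results do not impose positivity, and to our knowledge the complexity of positive synchronization has remained open.

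This paper contributes the following.

(i) An LR protocol that works under weaker hypotheses than in [1]. For nonnegative coupling it covers directed graphs with spectrum in a disk, and switching graphs under a corresponding norm bound (Theorem 1). The spectral regions are maximal (Theorem 2).

(ii) Our main result, a dichotomy for every fixed rooted digraph with rational weights (Theorem 3). Positive synchronization by a static gain is either decided by the protocol's linear program or is strongly NP-hard, even with one input. For undirected graphs the first alternative holds when $\lambda_2+\lambda_N\le2\Delta$, and the second holds otherwise.

Theorem 1 builds on known ideas. Its first part adapts the argument of [1], with the change of variables of [9]. Its second part uses the comparison principle behind stability radii of positive systems [10]; robustness results of this type were already applied to consensus in [2].

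## II. Model Description

### A. Notation

Inequalities and absolute values of matrices are entrywise. The all-ones vector is $\mathbf 1$, the unit vectors are $e_j$, and $\mathrm i=\sqrt{-1}$. We write $f=\Omega(g)$ if $f$ is at least a positive constant times $g$.

### B. Graph Description

A directed graph on $N\ge2$ nodes has weights $w_{ij}\ge0$ with $w_{ii}=0$. Its in-degrees are $d_i=\sum_jw_{ij}$ and its Laplacian is $\mathcal L=\operatorname{diag}(d_i)-(w_{ij})$. Put $\Delta=\max_id_i$.

Graphs are assumed *rooted*, meaning that they contain a directed spanning tree. Then $0$ is a simple eigenvalue of $\mathcal L$, and the set $\Lambda$ of the other eigenvalues lies in the open right half-plane. For undirected graphs these are written $\lambda_2\le\dots\le\lambda_N$. For $0<\beta\le c$ let
$$\mathbb D_{\beta,c}=\{\lambda\in\mathbb C:|c-\lambda|\le c-\beta\}.$$

**Definition 1.** A graph is *dominated* by a real $\beta\in\Lambda$ if $|\Delta-\lambda|\le\Delta-\beta$ for all $\lambda\in\Lambda$.

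An undirected graph is dominated exactly when $\lambda_2+\lambda_N\le2\Delta$, and then $\beta=\lambda_2$.

### C. Multi-agent Systems

The agents and the protocol are
$$\dot x_i=Ax_i+Bu_i,\qquad u_i=-K\zeta_i,\qquad \zeta_i=\sum_jw_{ij}(x_i-x_j).\tag{1}$$
Here $B\in\mathbb R^{n\times m}$, and $A\in\mathbb R^{n\times n}$ is Metzler, that is, nonnegative off the diagonal. Given $E\in\mathbb R_+^{m\times n}$, the bound $|u_i|\le E|\zeta_i|$ holds for all $\zeta_i$ if and only if $|K|\le E$.

### D. Positive Systems

The system $\dot x=Mx$ preserves the nonnegative orthant if and only if $M$ is Metzler.

**Lemma 1** ([11]). *For a Metzler matrix $M$, each of the following is equivalent to $M$ being Hurwitz: $M\xi<0$ for some $\xi>0$; $p^\top M<0$ for some $p>0$; $M$ is invertible and $-M^{-1}\ge0$.*

## III. Preliminaries

### A. Synchronization and Positivity

The network *synchronizes* if $x_i(t)-x_j(t)\to0$ for all $i,j$ and all initial states. It is *positive* if nonnegative initial states give nonnegative trajectories.

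**Lemma 2** ([12], [2], [4]). *The network (1) synchronizes if and only if $A-\lambda BK$ is Hurwitz for every $\lambda\in\Lambda$. It is positive if and only if $BK\ge0$ and $A-\Delta BK$ is Metzler.*

The second statement can be read off from the blocks $w_{ij}BK$ and $A-d_iBK$ of the closed-loop matrix.

### B. Linear Regulator

Fix $0<\beta\le c$ and a vector $s>0$. Write $A_K=A-\beta BK$ and
$$\mathcal K_c=\{K:|K|\le E,\ A-cBK\text{ Metzler}\},\qquad \mathcal K_c^+=\{K\in\mathcal K_c:BK\ge0\}.$$
For $K\in\mathcal K_c$, the matrix $A-\lambda BK$ is Metzler for all $\lambda\in[0,c]$, by convexity. Let $\mathrm{LP}(\beta,c)$ be the program
$$\begin{aligned}\text{minimize }\ &s^\top\xi\quad\text{over }\xi\in\mathbb R^n_+,\ Y\in\mathbb R^{m\times n}\\ \text{subject to }\ &A\xi-\beta BY\mathbf 1\le-\mathbf 1,\quad |Y|\le E\operatorname{diag}(\xi),\\ &A\operatorname{diag}(\xi)-cBY\text{ Metzler}.\end{aligned}$$
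The program $\mathrm{LP}^+(\beta,c)$ has the further constraint $BY\ge0$.

**Lemma 3.** *$\mathrm{LP}(\beta,c)$ is feasible if and only if $A_K$ is Hurwitz for some $K\in\mathcal K_c$. In that case an optimal solution exists, and $K=Y\operatorname{diag}(\xi)^{-1}$ minimizes the LR cost $-s^\top A_K^{-1}\mathbf 1$ among such gains. The same holds for $\mathrm{LP}^+$ and $\mathcal K_c^+$.*

*Proof.* At a feasible point, $A\operatorname{diag}(\xi)-\beta BY$ is Metzler with negative row sums. If $\xi_j=0$, its $j$th column would vanish and its $j$th row sum would be nonnegative. Hence $\xi>0$, and the constraints say that $K\in\mathcal K_c$ and $A_K\xi\le-\mathbf 1$. By Lemma 1, such a $\xi$ exists exactly when $A_K$ is Hurwitz, and the least one is $-A_K^{-1}\mathbf 1$. The optimum is attained because the objective is bounded below. Finally, $BY\ge0$ is equivalent to $BK\ge0$. ∎

## IV. Problem Formulation and Main Results

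**Problem 1** (Synchronization). Given $(A,B,E)$, decide whether some $K$ with $|K|\le E$ synchronizes (1).

**Problem 2** (Positive synchronization). Decide whether some such $K$ also makes (1) positive.

### A. The Protocol and Its Synchronization Region

**Protocol 1.** Solve $\mathrm{LP}(\beta,c)$ or $\mathrm{LP}^+(\beta,c)$, and use $K=Y\operatorname{diag}(\xi)^{-1}$ in (1).

**Theorem 1.** *Let $0<\beta\le c$.*

*(i) If $\mathrm{LP}(\beta,c)$ is feasible, its gain synchronizes every rooted graph with $\Lambda\subset[\beta,c]$.*

*(ii) If $\mathrm{LP}^+(\beta,c)$ is feasible, its gain synchronizes every rooted graph with $\Lambda\subset\mathbb D_{\beta,c}$. So does every $K\in\mathcal K_c^+$ with $A_K$ Hurwitz. The network is positive whenever $\Delta\le c$.*

*(iii) The gains in (ii) also synchronize every piecewise continuous $\mathcal L(t)$ that satisfies $\|cI-\mathcal L(t)\|\le c-\beta$ in a fixed induced norm on $\mathbb R^N/\operatorname{span}\mathbf 1$. This includes arbitrary switching among undirected graphs with $\Lambda\subset[\beta,2c-\beta]$.*

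*In all cases $|u_i|\le E|\zeta_i|$. On a fixed graph the synchronized trajectory is $e^{At}\sum_i\omega_ix_i(0)$, where $\omega^\top\mathcal L=0$ and $\omega^\top\mathbf 1=1$.*

*Proof.* Put $p^\top=-s^\top A_K^{-1}>0$ and $\xi=-A_K^{-1}\mathbf 1>0$.

(i) Multiply the $j$th column of $K$ by $1-h$. For small $h\ge0$ the gain stays in $\mathcal K_c$ and $A_K$ stays Hurwitz. The derivative of the cost at $h=0$ is $\beta(p^\top BK)_j\xi_j$, so optimality gives $p^\top BK\ge0$. For $\lambda\in[\beta,c]$ it follows that $p^\top(A-\lambda BK)\le-s^\top$. Lemmas 1 and 2 give synchronization.

(ii), (iii) Let $M=A-cBK$. Suppose that $y_1,\dots,y_n$ take values in a normed space and satisfy
$$\dot y_j=\sum_l\big(M_{jl}+(BK)_{jl}\Theta(t)\big)y_l,\qquad\|\Theta(t)\|\le c-\beta.$$
Since $M$ is Metzler and $BK\ge0$, the upper right derivatives obey
$$D^+\|y_j\|\le\sum_l\big(M+(c-\beta)BK\big)_{jl}\|y_l\|=\sum_l(A_K)_{jl}\|y_l\|.$$
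Thus $D^+\sum_jp_j\|y_j\|\le-\sum_js_j\|y_j\|$, and all $y_j$ decay exponentially.

For (ii), take the space $\mathbb C$ with $\Theta=c-\lambda$, and apply Lemma 2. For (iii), let $y_j$ collect the $j$th states of all agents, modulo $\mathbf 1$, and take $\Theta=cI-\mathcal L(t)$. For undirected graphs use the Euclidean norm.

The input bound follows from $|K|\le E$. The last claim holds because $\sum_i\omega_ix_i$ solves $\dot x=Ax$. ∎

**Remark 1.** Part (i) with $c=\gamma$ covers every case in which the protocol of [1] is defined. That protocol produces $K_0$ with $|K_0|\le\beta E$ and $A-BK_0$ Hurwitz. As $A-\gamma|B|E$ is Metzler, $K_0/\beta\in\mathcal K_\gamma$. (The stabilizability hypothesis in [1] must be read with the scaled bound used in its protocol, as $A=1/2$, $B=E=1$, $\lambda_2=1/4$ shows.) For $B\ge0$, part (ii) with $K=E$ needs the Metzler condition only at $(\beta+\gamma)/2$ instead of $\gamma$.

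Neither region can be improved, even by choosing a different gain.

**Theorem 2.** *Let $0<\beta\le c$ and $\lambda\in\mathbb C\setminus[\beta,c]$. There is a single-input agent with $A-c|B|E$ Metzler and $A-\beta BE$ Hurwitz for which no $K$ with $|K|\le E$ makes both $A-\beta BK$ and $A-\lambda BK$ Hurwitz. If $\lambda\notin\mathbb D_{\beta,c}$, one can take $B\ge0$.*

*Proof.* In this proof subscripts denote coordinates of one agent. First let $\lambda\notin\mathbb D_{\beta,c}$. Choose $\varepsilon>0$ such that $|c-\lambda k|>(1+\varepsilon)(c-\beta+\varepsilon)$ for all $k\in[1-\varepsilon/\beta,1]$. Take $E=e_n^\top$ and
$$\dot x_1=-x_1+\frac{cx_n+u}{c-\beta+\varepsilon},\qquad\dot x_{j+1}=-x_{j+1}+x_j.$$
For $K=kE$, the eigenvalues $\sigma$ of $A-\lambda BK$ solve $(1+\sigma)^n=(c-\lambda k)/(c-\beta+\varepsilon)$. Stability at $\beta$ is therefore equivalent to $k>1-\varepsilon/\beta$. For these $k$, the principal $n$th root gives $\operatorname{Re}\sigma>0$ at $\lambda$, once $n$ is so large that $(1+\varepsilon)\cos^n(\pi/n)\ge1$.

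Now let $\lambda\in\mathbb D_{\beta,c}\setminus[\beta,c]$. Then $|c+\lambda|+|c-\lambda|>2c$. Let $\theta_\pm\in(0,2\pi]$ be the arguments of $c\pm\lambda$. Pass the signal $cx_1\mp u$ through $q$ unit-gain first-order lags with time constant $\theta_\pm/q$, and call the output $y_\pm$. Take $E=e_1^\top$ and close the loop by
$$\dot x_1=q(-x_1+h_+y_++h_-y_-),\qquad h_\pm=\frac{1\mp1/q}{2c-2\beta(q-1)/q^2}.$$
For $K=kE$, the Metzler matrix $A-\beta BK$ is Hurwitz exactly when the static loop gain $\sum_\pm h_\pm(c\pm\beta k)$ is below one. This means $k>1-1/q$. Uniformly in $k\in(1-1/q,1]$ and locally uniformly in $\sigma$, the characteristic function at $\lambda$ satisfies
$$1+\frac\sigma q-\sum_\pm\frac{h_\pm(c\pm\lambda k)}{(1+\theta_\pm\sigma/q)^{q}}\ \longrightarrow\ 1-\frac1{2c}\sum_\pm(c\pm\lambda)e^{-\theta_\pm\sigma}$$
as $q\to\infty$. On the ray $\sigma=\mathrm i+t$, $t\ge0$, the limit is real, is negative at $t=0$, and tends to $1$. So it has a zero with $\operatorname{Re}\sigma>0$. By Rouché's theorem, $A-\lambda BK$ is unstable for large $q$. ∎

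### B. A Dichotomy for Fixed Graphs

**Theorem 3.** *Fix a rooted graph.*

*(i) If it is dominated by $\beta$, then Problem 2 has a solution if and only if $\mathrm{LP}^+(\beta,\Delta)$ is feasible, and Protocol 1 then provides one. If moreover $B\ge0$ and $A-\Delta BE$ is Metzler, then each of Problems 1 and 2 has a solution if and only if $A-\beta BE$ is Hurwitz.*

*(ii) If it is not dominated and has rational weights, then Problems 1 and 2, with rational input $(A,B,E)$, are strongly NP-hard. This holds even when $m=1$, $B\ge0$ and $A-\Delta BE$ is Metzler. Problem 2 remains strongly NP-hard for $m=1$ when the bound $|K|\le E$ is dropped.*

*Proof of (i).* By Lemma 2, a solution of Problem 2 lies in $\mathcal K_\Delta^+$ and makes $A-\beta BK$ Hurwitz. Lemma 3 gives feasibility, and Theorem 1(ii) gives the converse.

Under the additional assumptions, $E\in\mathcal K_\Delta^+$. Also $A-\beta BK\ge A-\beta BE$ whenever $|K|\le E$, and both matrices are Metzler. By Lemma 1, if the first is Hurwitz then so is the second. In that case $K=E$ solves both problems by Theorem 1(ii). ∎

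For (ii) we reduce from 3SAT, which is NP-complete [14]. The agent will be a long delay loop with many modes close to the stability boundary. Small additional loops let each of these modes test one variable or one clause. The next lemma supplies those loops.

**Lemma 4.** *Let $\mathcal Y$ be a nonempty finite subset of the unit circle, closed under conjugation. For an integer $J\ge1$ put $Z=\{\tau:\tau^J\in\mathcal Y\}$ and $D=4|\mathcal Y|J$. The following hold with constants that depend only on $\mathcal Y$.*

*(i) Let $b_\tau\in\mathbb C$, $\tau\in Z$, satisfy $b_{\bar\tau}=\overline{b_\tau}$. There is a real polynomial $P$ of degree at most $D$, with $P(0)=0$ and coefficients $O(\max|b_\tau|)$, such that $P-b_\tau$ has a zero of order at least four at each $\tau\in Z$.*

*(ii) There is a polynomial $V$ of degree $O(J)$ with nonnegative coefficients, $V(0)=0$ and $V(1)=1$, that has a zero of order at least four at each $\tau\in Z\setminus\{1\}$. Its coefficients of $z,\dots,z^D$ are $\Omega(J^{-4})$.*

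*Proof.* (i) For $y\in\mathcal Y$ and $1\le j\le J$ put $\hat b_j(y)=J^{-1}\sum_{\tau^J=y}b_\tau\tau^{-j}$. Fourier inversion gives $b_\tau=\sum_j\hat b_j(y)\tau^j$ whenever $\tau^J=y$.

Let $Q_j(x)$ be the Hermite interpolant of degree less than $4|\mathcal Y|$ that matches $\hat b_j(y)(x/y)^{-j/J}$ and its first three derivatives at each $x=y\in\mathcal Y$. It is real by symmetry and uniqueness. Its coefficients are $O(\max|b_\tau|)$, since the interpolation points are fixed and $j/J\le1$. The polynomial $P(z)=\sum_{j=1}^Jz^jQ_j(z^J)$ then satisfies $P(\tau e^{v/J})=b_\tau+O(v^4)$ as $v\to0$.

(ii) By Pólya's theorem [13], a real polynomial that is positive on $[0,\infty)$ has only positive coefficients after multiplication by any sufficiently high power of $1+x$. Applied to $\prod_{y\in\mathcal Y\setminus\{1\}}(x-y)^4$, this gives a multiple $Q$ with positive coefficients and degree at least $4|\mathcal Y|$. Take
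$$V(z)=z\Big(\frac{1+z+\dots+z^{J-1}}J\Big)^4\frac{Q(z^J)}{Q(1)}.\qquad∎$$

**Lemma 5.** *Fix a rooted graph with rational weights and $\Delta=1$ that is not dominated. From a 3SAT formula in $\nu$ variables one can compute in polynomial time a polynomially bounded integer $J$ and polynomials $F_0,\dots,F_{\nu+1}$ with the following properties. Each $F_l$ has degree $O(J)$ and no constant term. Its coefficients are bounded nonnegative integer multiples of $J^{-56}$. For $k=(k_0,\dots,k_\nu)$, $k_{\nu+1}=0$ and $\delta=J^{-41}$, the polynomials*
$$\Pi_\lambda(z)=1-\sum_{l=0}^{\nu+1}(1-\lambda k_l)F_l(z),\qquad\lambda\in\Lambda,$$
*satisfy:*

*(Y) If the formula is satisfiable, then for some $k\in[0,1]^{\nu+1}$ every zero of every $\Pi_\lambda$ has $|z|^J\ge e^{-\delta}$.*

*(N) Otherwise, for every $k\in[-1,1]^{\nu+1}$ some $\Pi_\lambda$ has a zero with $|z|^J\le e^{-3\delta}$.*

*Proof.* All implied constants depend only on the graph. Let $r$ be the number of variables plus the number of clauses. Take $J=\max\{2r+2,J_0\}$, where $J_0$ is a sufficiently large constant, and put
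$$\alpha=J^{-14},\qquad\rho=J^{-20}.$$
Note that $\alpha^3=\delta/J$ and $\rho^2=J\delta$.

*Step 1: Critical eigenvalues.* Let $\kappa_\circ$ minimize $\max_{\lambda\in\Lambda}|1-\lambda\kappa|$ over $\kappa\in[-1,1]$. Let $T_\circ$ be the minimum and put $\Lambda_\circ=\{\lambda\in\Lambda:|1-\lambda\kappa_\circ|=T_\circ\}$. Since all $\lambda$ have positive real part, $\kappa_\circ>0$. Near $\kappa_\circ$ the maxima over $\Lambda$ and over $\Lambda_\circ$ agree. Strong convexity therefore gives
$$\max_{\lambda\in\Lambda_\circ}|1-\lambda\kappa|^2\ge T_\circ^2+\Omega\big((\kappa-\kappa_\circ)^2\big),\qquad\kappa\in[-1,1].\tag{2}$$

If $T_\circ>0$, put $y_\lambda=T_\circ/(1-\lambda\kappa_\circ)$ for $\lambda\in\Lambda_\circ$. These are distinct points of the unit circle. There are three cases.

- **(a)** $T_\circ>0$ and no $y_\lambda$ equals $1$.
- **(b)** $T_\circ>0$ and $y_{\lambda_+}=1$ for some $\lambda_+\in\Lambda_\circ$, which is then real.
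- **(c)** $T_\circ=0$. Then $\Lambda=\{1/\kappa_\circ\}$, and we put $y_\lambda=1$.

In cases (b) and (c) we have $\kappa_\circ<1$, since otherwise the graph would be dominated by $\lambda_+$ or by $1$. This is the only place where the absence of domination is used.

Set $(T,\kappa_*)=(T_\circ,\kappa_\circ)$ in case (a) and $(T,\kappa_*)=(1,\kappa_\circ)$ in case (c). In case (b), let $\kappa_*$ attain
$$T=\min_{\kappa\in[-1,1]}\max\Big\{(1+\alpha)|1-\lambda_+\kappa|,\ \max_{\lambda\in\Lambda_\circ}|1-\lambda\kappa|\Big\}.\tag{3}$$
Then $T_\circ\le T\le(1+\alpha)T_\circ$, and (2) gives $\kappa_*=\kappa_\circ+O(\sqrt\alpha)$. We use Lemma 4 with $\mathcal Y=\{y_\lambda:\lambda\in\Lambda_\circ\}$.

*Step 2: Tests.* Put $\chi_l=2k_l-1$ for $1\le l\le\nu$. For a clause, let $\Sigma$ be the sum of its three literals, where variable $l$ counts as $\chi_l$ and its negation as $-\chi_l$. Define $r$ affine functions $t_j(k)$ by
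$$t_j=\tfrac12\rho^2+\mathrm i\rho\chi_l\ \text{ for each variable},\qquad t_j=-\rho^2(1+\Sigma)\ \text{ for each clause}.$$
A satisfying assignment $\chi\in\{\pm1\}^\nu$ gives $|1-t_j|\ge1$ for all $j$.

If the formula is unsatisfiable, then for every $k$ either some $|\chi_l|\le1/2$, or the signs of the $\chi_l$ falsify a clause and that clause has $\Sigma\le-3/2$. In both cases
$$\min_j|1-t_j(k)|\le1-\rho^2/4.\tag{4}$$

For each $\lambda\in\Lambda_\circ$, choose $r$ distinct solutions $\tau_{\lambda,j}$ of $\tau^J=y_\lambda$ in the open upper half-plane. Because $k_{\nu+1}=0$, we can write
$$t_j(k)=\sum_{l=1}^{\nu+1}(1-\lambda k_l)\,b_{l,\lambda,j},\qquad b_{l,\lambda,j}=O(\rho).$$
Let $P_l$ be the polynomial from Lemma 4(i) with value $b_{l,\lambda,j}$ at $\tau_{\lambda,j}$, conjugate values at the conjugate points, and value $0$ on the rest of $Z$. Put $P_0=0$.

*Step 3: The polynomials.* Fix a constant $a\in(0,1)$, with $a<\min\{\kappa_\circ,1-\kappa_\circ\}$ in cases (b) and (c). Put $a_0=1-a$, put $a_l=a/(\nu+1)$ for $l\ge1$, and let $\bar k=\sum_la_lk_l$. Define
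$$F_l=g_lz^J+\frac{\alpha a_l}{T}V+P_l.$$
The numbers $g_l$ and the resulting sums $\phi_\lambda=\sum_l(1-\lambda k_l)g_l$ are as follows.

| Case | Nonzero $g_l$ | $\phi_\lambda$ |
|---|---|---|
| (a) | $g_0=1/T$ | $(1-\lambda k_0)/T$ |
| (b) | $g_l=a_l/T$ for all $l$ | $(1-\lambda\bar k)/T$ |
| (c) | $g_{\nu+1}=1$ | $1$ |

In degrees $1,\dots,D$, the term containing $V$ has coefficients $\Omega(J^{-19})$, while those of $P_l$ are $O(J^{-20})$. So $F_l$ has nonnegative coefficients. We obtain
$$\Pi_\lambda=1-\phi_\lambda z^J-R_\lambda,\qquad R_\lambda=\frac\alpha T(1-\lambda\bar k)V+\sum_l(1-\lambda k_l)P_l.$$
The degree of $R_\lambda$ is $O(J)$, and the absolute values of its coefficients sum to $O(\alpha+J^2\rho)=O(\alpha)$. Hence $R_\lambda=O(\alpha)$ on the disk $|z|^J\le e^2$.

Let $\lambda\in\Lambda_\circ$ and $\tau^J=y_\lambda$. If $\tau\ne1$, then $R_\lambda-R_\lambda(\tau)$ vanishes to order at least four at $\tau$. The value $R_\lambda(\tau)$ is $0$, some $t_j$, or some $\overline{t_j}$, and in particular $R_\lambda(\tau_{\lambda,j})=t_j$. The point $\tau=1$ occurs only in cases (b) and (c). There $\Pi_\lambda(1)$ is the real number
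$$\eta=\begin{cases}1-(1+\alpha)(1-\lambda_+\bar k)/T&\text{in case (b)},\\-\alpha(1-\lambda\bar k)&\text{in case (c)}.\end{cases}$$

Finally, round each coefficient of each $F_l$ to a nonnegative multiple of $\alpha^4=J^{-56}$, with error $O(\alpha^4)$. This takes polynomial time: $\lambda$, $\kappa_\circ$ and $y_\lambda$ are fixed algebraic numbers, the formulas in Lemma 4 are explicit, and (3) can be evaluated on a grid. Rounding changes $\Pi_\lambda$ by $O(\alpha^3)$ on $|z|^J\le e^2$. From now on $\Pi_\lambda$ is the rounded polynomial, while $\phi_\lambda$, $R_\lambda$ and $\eta$ keep their exact values.

*Step 4: Location of the zeros.* Every zero of $\Pi_\lambda$ with $|z|\le1$ satisfies
$$\phi_\lambda z^J=1+O(\alpha).\tag{5}$$
Conversely, suppose that $|\phi_\lambda|\ge1/2$ and $\phi_\lambda z_0^J=1$. Rouché's theorem, comparing $\Pi_\lambda(z_0e^{v/J})$ with $1-e^v$, gives a zero $z_0e^{v/J}$ with $v=O(\alpha)$. This zero also satisfies (5).

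Suppose in addition that
$$\lambda\in\Lambda_\circ,\qquad\phi_\lambda y_\lambda=1+O(\sqrt\alpha).\tag{6}$$
Then each of the zeros just described has the form $z=\tau e^{v/J}$ with $\tau^J=y_\lambda$ and $v=O(\sqrt\alpha)$. Every such $\tau$ carries at least one of them.

For $\tau\ne1$, the Schwarz lemma gives $R_\lambda(z)=R_\lambda(\tau)+O(\alpha|v|^4)$. Thus
$$|\phi_\lambda|\,|z|^J=|1-R_\lambda(\tau)|+O(\alpha^3).\tag{7}$$
For $\tau=1$, the function $1-\phi_\lambda e^v-R_\lambda(e^{v/J})$ has value $\eta$ at $0$. By Cauchy's estimate its derivative is $-1+O(\sqrt\alpha)$ for $v=O(\sqrt\alpha)$. Thus
$$\log|z|^J=\operatorname{Re}v=\big(1+O(\sqrt\alpha)\big)\eta+O(\alpha^3).\tag{8}$$

*Step 5: Proof of (Y).* Let $k_1,\dots,k_\nu\in\{0,1\}$ encode a satisfying assignment. In case (a) put $k_0=\kappa_*$. In the other cases choose $k_0\in[0,1]$ so that $\bar k=\kappa_*$, which the choice of $a$ permits.

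For $\lambda\notin\Lambda_\circ$ we have $|\phi_\lambda|\le1-\Omega(1)$, so (5) excludes zeros with $|z|\le1$. For $\lambda\in\Lambda_\circ$, condition (6) holds and $|\phi_\lambda|\le1$. Moreover $|1-R_\lambda(\tau)|\ge1$ in (7), and $\eta\ge0$ in (8). Hence every zero has $\log|z|^J\ge-O(\alpha^3)\ge-\delta$.

*Step 6: Proof of (N).* Fix $k\in[-1,1]^{\nu+1}$. If some $\lambda\in\Lambda_\circ$ has $|\phi_\lambda|\ge1+C\alpha$, where $C$ is a large constant, then Step 4 gives a zero with $|z|^J\le1-\alpha$, and we are done. Otherwise (2) shows that $k_0$ in case (a), and $\bar k$ in case (b), equals $\kappa_\circ+O(\sqrt\alpha)$. So (6) holds for all $\lambda\in\Lambda_\circ$. In case (c) it holds trivially.

In case (b) with $\eta\le-4\delta$, equation (8) gives the required zero. In all remaining situations we claim that
$$|\phi_\lambda|\ge1-O(\delta)\quad\text{for some }\lambda\in\Lambda_\circ.\tag{9}$$
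This follows from (2) in case (a) and is trivial in case (c). In case (b) with $\eta>-4\delta$, put $\kappa=\bar k+4\delta T/\lambda_+$. It lies in $[-1,1]$ because $0<\kappa_\circ<1$, and it satisfies $0<(1+\alpha)(1-\lambda_+\kappa)<T$. By (3), $|1-\lambda\kappa|\ge T$ for some $\lambda\in\Lambda_\circ$, which proves (9).

Take this $\lambda$ and an index $j$ attaining the minimum in (4). By (7), the zero carried by $\tau_{\lambda,j}$ satisfies
$$|z|^J\le\frac{1-\rho^2/4+O(\alpha^3)}{1-O(\delta)}\le e^{-3\delta},$$
because $\rho^2=J\delta$ and $J$ is large. ∎

*Proof of Theorem 3(ii).* Dividing $\mathcal L$ by $\Delta$ and multiplying $B$ by $\Delta$ leaves the closed loop unchanged, so assume $\Delta=1$. Write the polynomials of Lemma 5 as $F_l=\sum_{j=1}^{d}F_{lj}z^j$. Put $q=10J^{42}$ and $\theta=1+20/q^2$. Consider the single-input agent with scalar states $\xi_1,\dots,\xi_{qd}$, $o_0,\dots,o_{\nu+1}$ and $\psi$:
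$$\begin{aligned}\dot\xi_1&=-\theta\xi_1+\sum_{l=0}^{\nu+1}o_l+u,&\qquad\dot\xi_{i+1}&=-\theta\xi_{i+1}+\xi_i,\\ \dot o_l&=-\theta o_l+\sum_{j=1}^dF_{lj}\,\xi_{qj-1},&\dot\psi&=-\theta\psi+\sum_{l=0}^{\nu}o_l+u.\end{aligned}$$
Define $E$ by $Ex=\sum_{l=0}^\nu o_l$. Then $B\ge0$, and both $A$ and $A-BE$ are Metzler. The dimension and all numerators and denominators are polynomially bounded.

The gains with $|K|\le E$ are given by $Kx=\sum_{l=0}^\nu k_lo_l$ with $k\in[-1,1]^{\nu+1}$. Elimination along the chain shows that $\sigma\ne-\theta$ is an eigenvalue of $A-\lambda BK$ if and only if
$$\Pi_\lambda\big((\theta+\sigma)^{-q}\big)=0.$$
Note that $\delta/(Jq)=10/q^2$.

Suppose that the formula is satisfiable, and take $k$ from (Y). Every eigenvalue satisfies $|\theta+\sigma|\le e^{10/q^2}<\theta$, so the network synchronizes. It is positive because $0\le K\le E$.

Suppose that the formula is unsatisfiable. For any $k$, take $\lambda$ and $z$ from (N); here $z\ne0$ since $\Pi_\lambda(0)=1$. Let $\theta+\sigma$ be the principal $q$th root of $1/z$. Then
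$$\theta+\operatorname{Re}\sigma\ge e^{30/q^2}\cos(\pi/q)\ge(1+30/q^2)(1-5/q^2)\ge\theta.$$
So no gain with $|K|\le E$ synchronizes the network. This proves that both problems are strongly NP-hard.

It remains to show that positivity alone forces $0\le K\le E$ for this agent. The condition $BK\ge0$ gives $K\ge0$. The Metzler condition in row $\psi$ of $A-BK$ gives $K\le E$ in every coordinate except $\psi$. The same condition in row $\xi_1$ forces the $\psi$-coordinate of $K$ to vanish. ∎

**Remark 2.** On dominated graphs, Problem 2 without a gain bound is also a linear feasibility problem. Replace $|Y|\le E\operatorname{diag}(\xi)$ by $\xi\ge\mathbf 1$ in $\mathrm{LP}^+(\beta,\Delta)$, and note that the proof of Theorem 1(ii) does not use $E$. The dichotomy therefore applies to the single-input positive consensus problem of [2], [3].

## V. Graph Families with Eigenvalue Bounds

Common topologies occur on both sides of Theorem 3.

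*Graphs with a leader.* Suppose that one node has in-degree zero. Then $\Lambda$ is the spectrum of the matrix $\mathcal L'$ obtained by deleting its row and column. Since $\Delta I-\mathcal L'\ge0$, its spectral radius is an eigenvalue by the Perron–Frobenius theorem. Every rooted graph with a leader is therefore dominated.

*Other dominated graphs.* Take unit weights. A path with $N\ge3$ nodes has $\lambda_2+\lambda_N=4=2\Delta$. A star with $d\ge2$ leaves has $\lambda_2+\lambda_N=d+2\le2\Delta$.

*Hard graphs.* Again take unit weights. A complete graph has $\Lambda=\{N\}$ and $\Delta=N-1$, so the problem is NP-hard already for two agents. Regular bipartite graphs have $\lambda_N=2\Delta$. Odd cycles have
$$\lambda_2+\lambda_N=4+2\cos(\pi/N)-2\cos(2\pi/N)>4.$$
None of these is dominated. In particular, adding the edge that closes a path into a cycle turns a linear program into an NP-hard problem.

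Theorem 1 remains useful on hard graphs. Consider an undirected graph that is not dominated and has $\lambda_2\le\Delta$. For Problem 2, feasibility of $\mathrm{LP}^+(\lambda_2,c)$ is necessary with $c=\Delta$ and sufficient with $c=(\lambda_2+\lambda_N)/2$. As $\lambda_N\le2\Delta$, the two values of $c$ differ by at most $\lambda_2/2$.

## VI. Example

The unstable agent simulated in [1] has
$$A=\begin{bmatrix}-2.21&2.40\\0.43&-0.44\end{bmatrix},\qquad B=\begin{bmatrix}0.27\\0\end{bmatrix},\qquad E=\begin{bmatrix}0.06&0.6\end{bmatrix},$$
with $\beta=1$ and $K=E$. The matrix $A-BE$ has negative trace and determinant $0.017188$, so it is Hurwitz. The Metzler hypothesis of [1] limits $\gamma$ to $2.4/0.162\approx14.81$.

Theorem 1 with $c=14.8$ certifies the same gain on the disk $|\lambda-14.8|\le13.8$. This covers undirected graphs with $\Lambda\subset[1,28.6]$, even under arbitrary switching. It also gives positive synchronization on the directed four-cycle with weights $2$, for which $\Lambda=\{2\pm2\mathrm i,4\}$.

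## VII. Conclusions

With nonnegative coupling, the LR protocol synchronizes on a disk of Laplacian eigenvalues, and no larger region follows from the same hypotheses. On dominated graphs its linear program is an exact test for positive synchronization by a static gain. On every other rooted graph with rational weights, no exact polynomial-time test exists unless P = NP, even for single-input agents.

The reduction uses agents of very high, though polynomial, order. It does not address agents of bounded order or dynamic protocols.
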